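# A Symmetry Approach to the PAC-Bayesian Bound for Co-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin and Tishby bounded the expected loss of a co-clustering in terms of its empirical loss and the mutual information between the clusters and the row and column IDs. This paper gives a short, self-contained proof of their theorem, with the same constants and for every sample size. The proof compares a co-clustering with a copy of itself that ignores the IDs. It rests on three observations:

- The divergence between the two cluster assignments is exactly the mutual information term.
- By symmetry, all such copies are dominated by one prior: shuffle the IDs and cut the list at random.
- The exponential moment bound $2\sqrt N$ follows from the mean and variance of the binomial distribution.

No counting of partitions, entropy estimate for cluster sizes, or Stirling approximation is needed. The same comparison yields the companion bound for density estimation.

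## 1. Introduction

A clustering can be judged by the predictions it makes possible. Given a sparse table of movie ratings, for example, one can group the viewers, group the movies, and predict a rating for each pair of groups. Fine groups fit the observed ratings better, while coarse groups give more reliable estimates. Seldin and Tishby, in a manuscript that we cite as ST, quantified this trade-off. Their main bound (ST, Theorem 7) charges a clustering for the information it retains about the identities of the viewers and the movies.

The original proof assembles this mutual information from two entropies. It counts the partitions with given cluster sizes, bounds a multinomial coefficient by an entropy, bounds the expectation of that random entropy, and subtracts the entropy of the posterior. The result is substituted into the PAC-Bayesian theorem of Maurer (2004), whose proof uses Stirling's formula.

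We obtain the mutual information in one piece. Suppose that every viewer chose a cluster from the same distribution, the average of the individual ones. The divergence of the actual assignment from this *blind* assignment is the mutual information term by definition. The blind assignment depends on the sample, so it cannot serve as a prior. However, it treats all viewers alike, and this is enough to compare it with a fixed prior.

Section 2 proves the two general inequalities that we need. Section 3 states and proves the bound, and section 4 relates the argument to earlier work. The main proof assumes only Markov's and Jensen's inequalities and the joint convexity of the Kullback-Leibler (KL) divergence.

## 2. PAC-Bayesian Inequalities

We write $H$ for entropy, $D$ for the KL-divergence, and $D_b(a\|b)$ for the divergence between Bernoulli distributions with means $a$ and $b$. We use the conventions $0\ln(0/b)=0$ and $0^0=1$.

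### 2.1 The Exponential Moment of the Divergence

The following inequality is known (Maurer, 2004; Germain et al., 2015). Our proof treats all $N$ at once.

**Lemma 1** *Let $\hat\mu$ be the average of $N\ge1$ i.i.d. variables with values in $[0,1]$ and mean $\mu$. Then*

$$\mathbb E\,e^{ND_b(\hat\mu\|\mu)}\le2\sqrt N.$$

**Proof** Assume $0<\mu<1$, since otherwise the expectation is 1. The exponential is a convex function of the variables. By Jensen's inequality, replacing each value $z$ with an independent coin of bias $z$ can only increase its expectation. We may therefore assume that the variables are Bernoulli.

Let $B_\theta$ be binomial, with probabilities $b_k(\theta)=\binom Nk\theta^k(1-\theta)^{N-k}$. Direct calculation gives

$$b_k(\mu)\,e^{ND_b(k/N\|\mu)}=b_k(k/N),\qquad b_k'(\theta)=b_k(\theta)\,\frac{k-N\theta}{\theta(1-\theta)}.$$

Since $\sum_kb_k(0)=1$, the expectation in the lemma equals

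$$\sum_{k=0}^Nb_k(k/N)=1+\sum_{k=0}^N\int_0^{k/N}b_k'(\theta)\,d\theta=1+\int_0^1\frac{\mathbb E(B_\theta-N\theta)_+}{\theta(1-\theta)}\,d\theta.\tag{1}$$

The numerator is at most $N\theta(1-\theta)$, because $(B_\theta-N\theta)_+\le(1-\theta)B_\theta$. It also equals $\frac12\mathbb E|B_\theta-N\theta|\le\frac12\sqrt{N\theta(1-\theta)}$.

Put $u=2\min(\theta,1-\theta)\le4\theta(1-\theta)$. The integrand is then at most $\min(N,\sqrt{N/u})$, and $u$ is uniform on $[0,1]$ when $\theta$ is. Hence (1) is at most

$$1+\int_0^{1/N}N\,du+\int_{1/N}^1\sqrt{N/u}\,du=2\sqrt N.\qquad\blacksquare$$

### 2.2 Change of Measure

Let $\mathcal Q$ and $\mathcal R$ be distributions on a finite set, with $\mathcal R>0$ wherever $\mathcal Q>0$. For any positive function $F$, Jensen's inequality gives the standard bound

$$\mathbb E_{\mathcal Q}\ln F=D(\mathcal Q\|\mathcal R)+\mathbb E_{\mathcal Q}\ln\frac{F\mathcal R}{\mathcal Q}\le D(\mathcal Q\|\mathcal R)+\ln\mathbb E_{\mathcal R}F.\tag{2}$$

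This inequality is deterministic, so both distributions may depend on the sample.

## 3. Analysis of Co-clustering by Symmetry

### 3.1 The Bound for Discriminative Prediction

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ with $|\mathcal X_i|=n_i$. Let $\mathcal Y$ be a finite label set and $l:\mathcal Y^2\to[0,1]$ a loss function. A *co-clustering* $\mathcal Q$ consists of:

- numbers of clusters $m_1,\dots,m_d\ge1$;
- a distribution $q(c_i|x_i)$ on $\{1,\dots,m_i\}$ for each $i$ and each $x_i\in\mathcal X_i$;
- a distribution $q(y|c)$ on $\mathcal Y$ for each of the $M=\prod_im_i$ cells $c=(c_1,\dots,c_d)$.

At a point $x$ it predicts a label drawn from

$$q(y|x)=\sum_cq(y|c)\prod_iq(c_i|x_i).\tag{3}$$

We denote by $L(\mathcal Q)$ its expected loss under a distribution $p$ on $\mathcal X\times\mathcal Y$, and by $\hat L(\mathcal Q)$ its expected loss under the empirical distribution of a sample. The same notation applies to a deterministic predictor $h:\mathcal X\to\mathcal Y$. Finally, put

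$$\bar q_i=\frac1{n_i}\sum_{x_i}q(\cdot|x_i),\qquad\bar I(X_i;C_i)=\frac1{n_i}\sum_{x_i}D\big(q(\cdot|x_i)\,\|\,\bar q_i\big).$$

**Theorem 2 (ST, Theorem 7)** *Let $p$ be any distribution on $\mathcal X\times\mathcal Y$, let $N\ge1$, and let $0<\delta<1$. With probability at least $1-\delta$ over an i.i.d. sample of size $N$ from $p$, all co-clusterings $\mathcal Q$ simultaneously satisfy*

$$D_b(\hat L(\mathcal Q)\|L(\mathcal Q))\le\frac{\sum_{i=1}^d\big(n_i\bar I(X_i;C_i)+m_i\ln n_i\big)+M\ln|\mathcal Y|+\frac12\ln(4N)-\ln\delta}{N}.\tag{4}$$

**Remark:** Every part of $\mathcal Q$, including the numbers of clusters, may be chosen after seeing the sample. Clusters may be empty, and $m_i$ may exceed $n_i$.

### 3.2 A Shuffle-and-Cut Prior

By a partition we mean an unordered collection of disjoint nonempty blocks covering a set. To draw a random partition of $n$ points, first list them in uniformly random order. Then repeatedly cut off an initial block, choosing its length uniformly between 1 and the number of points remaining. Denote the distribution of the resulting partition by $P_n$.

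**Lemma 3** *Assign $n$ points to clusters independently, all according to the same distribution on $\{1,\dots,m\}$. For every partition $\pi$, the probability that the nonempty clusters form $\pi$ is at most $n^mP_n(\pi)$.*

### 3.3 Proofs

**Proof of Lemma 3** Sort the points by cluster number, breaking ties uniformly at random. Let $s=(s_1,\dots,s_k)$, where $k\le m$, be the successive sizes of the nonempty clusters. Permuting the points changes neither $s$ nor the distribution of the assignment. Thus, given $s$, the sorted list is uniformly random.

It follows that, given the sequence of block lengths $s$, the assignment and the shuffle-and-cut procedure produce the same distribution on partitions. The assignment produces $s$ with probability at most 1. The cuts produce it with probability at least $n^{-k}\ge n^{-m}$. Summing over $s$ proves the lemma. $\blacksquare$

**Proof of Theorem 2**

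*The prior.* Partition each $\mathcal X_i$ independently according to $P_{n_i}$, and give the cells of the resulting grid independent uniform labels. This defines a distribution $\mathcal P$ on predictors $h:\mathcal X\to\mathcal Y$ that does not depend on the sample. Put $F(h)=e^{ND_b(\hat L(h)\|L(h))}$, which is almost surely finite. By Lemma 1, the mean of $\mathbb E_{\mathcal P}F$ over the sample is at most $2\sqrt N$. By Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_{\mathcal P}F\le2\sqrt N/\delta.\tag{5}$$

Fix such a sample and an arbitrary co-clustering $\mathcal Q$.

*The posterior and its blind copy.* Independently draw a cluster $a_i(x_i)\sim q(\cdot|x_i)$ for every $i$ and $x_i$, and a label $g(c)\sim q(\cdot|c)$ for every $c$. We also write $\mathcal Q$ for the distribution of the table $(a,g)$. The table determines the predictor

$$h(x)=g\big(a_1(x_1),\dots,a_d(x_d)\big),$$

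so we may regard $F$ as a function of the table. For each $x$ the label $h(x)$ has distribution (3). Hence $L(\mathcal Q)=\mathbb E_{\mathcal Q}L(h)$ and $\hat L(\mathcal Q)=\mathbb E_{\mathcal Q}\hat L(h)$.

Let $\mathcal R$ be the distribution of a table with independent entries in which $a_i(x_i)\sim\bar q_i$ and $g(c)$ is uniform. Its support contains that of $\mathcal Q$. Divergence adds over independent entries, so

$$D(\mathcal Q\|\mathcal R)=\sum_in_i\bar I(X_i;C_i)+M\ln|\mathcal Y|-\sum_cH\big(q(\cdot|c)\big).\tag{6}$$

*The comparison.* Under $\mathcal R$ the $d$ partitions are independent, and Lemma 3 applies to each. Given the partitions, the nonempty cells carry independent uniform labels, exactly as under $\mathcal P$. Therefore

$$\mathbb E_{\mathcal R}F\le\Big(\prod_in_i^{m_i}\Big)\,\mathbb E_{\mathcal P}F.\tag{7}$$

By joint convexity of $D_b$ and by (2),

$$ND_b(\hat L(\mathcal Q)\|L(\mathcal Q))\le\mathbb E_{\mathcal Q}\ln F\le D(\mathcal Q\|\mathcal R)+\ln\mathbb E_{\mathcal R}F.$$

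Substituting (5)–(7) and dropping the nonpositive last term of (6) gives (4). $\blacksquare$

### 3.4 The Bound for Density Estimation

The same comparison works without labels. Now let $p$ be a distribution on $\mathcal X$ and let $\hat p$ be the empirical distribution of $N$ independent draws. Their marginals are $p_i$ and $\hat p_i$. For $\mathcal Q=\{q(c_i|x_i)\}$ put $p_{\mathcal Q}(c)=\sum_xp(x)\prod_iq(c_i|x_i)$. Define $\hat p_{\mathcal Q}$ likewise, and denote its marginals by $\hat p_{\mathcal Q,i}$. Let

$$\varepsilon=\frac{\sum_i\big(n_i\bar I(X_i;C_i)+m_i\ln n_i\big)+(M-1)\ln(N+1)+\ln\frac{d+1}\delta}N,\qquad\varepsilon_i=\frac{(n_i-1)\ln(N+1)+\ln\frac{d+1}\delta}N.$$

With $t=\sqrt{\varepsilon/2}$ and $t_i=\sqrt{\varepsilon_i/2}$, define the smoothed distributions

$$r(c)=\frac{\hat p_{\mathcal Q}(c)+t/M}{1+t},\qquad\tilde p_i(x_i)=\frac{\hat p_i(x_i)+t_i/n_i}{1+t_i},\qquad r_i(c_i)=\sum_{x_i}\tilde p_i(x_i)\,q(c_i|x_i).$$

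The estimator of ST, at their choice of smoothing, is

$$\tilde p_{\mathcal Q}(x)=\sum_cr(c)\prod_i\frac{\tilde p_i(x_i)\,q(c_i|x_i)}{r_i(c_i)},$$

where terms with a vanishing $q(c_i|x_i)$ are omitted. Write $\hat I=\sum_iH(\hat p_{\mathcal Q,i})-H(\hat p_{\mathcal Q})$ and $\eta(t)=t\ln\frac{1+t}t+\ln(1+t)$.

**Theorem 4** *With probability at least $1-\delta$, simultaneously for all $\mathcal Q$ and all $i$,*

$$D(\hat p_{\mathcal Q}\|p_{\mathcal Q})\le\varepsilon,\qquad D(\hat p_i\|p_i)\le\varepsilon_i,\tag{8}$$

*and*

$$-\mathbb E_p\ln\tilde p_{\mathcal Q}(X)\le-\hat I+t\ln M+\eta(t)+\sum_i\Big(H(\hat p_i)+t_i\ln(n_im_i)+\eta(t_i)\Big).\tag{9}$$

Appendix A contains the proof.

**Remarks:**

- The bounds (8) are inequalities (55) and (56) of ST, Theorem 11. In the range $m_i\le n_i$ considered there, (9) implies the loss bound of ST, Theorem 12.
- We do not use the remaining inequality (58) of ST, Theorem 11, which fails as stated in the manuscript. Take $X_1=X_2$ to be a fair bit, $m_1=m_2=1$, $N=10$ and $\delta=2^{-10}$. With probability $2\delta$ all observations coincide, and that inequality then asserts $2^{20}\le4\cdot11^2\cdot2^{10}$.

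## 4. Related Work

Theorem 2 is due to Seldin and Tishby. It also appears in their journal paper (Seldin and Tishby, 2010) and is adapted to graph clustering in Seldin (2010). We take two ideas from their analysis: viewing a soft clustering as a random hard one, and using a prior on unnamed partitions that is uniform given the block sizes. Our change is to insert the blind copy between the posterior and the prior. The counting and entropy estimates of ST, Lemmas 8 and 9, are then replaced by the identity (6) and a sorting argument. Empty clusters and the choice of the $m_i$ require no separate treatment.

The combination of an exponential moment, Markov's inequality and change of measure is the usual PAC-Bayesian scheme (McAllester, 1999; Seeger, 2002; Maurer, 2004; Banerjee, 2006).

The distribution $P_n$ is that of the cycles of a uniform permutation, also known as the Ewens distribution with parameter 1 (Pitman, 2006). Dominating all i.i.d. partition distributions through symmetry is an idea from universal compression of patterns (Orlitsky et al., 2004). In particular, Lemma 3 can be deduced from the factorial expression in equation (6) of Santhanam et al. (2014), so we do not claim the inequality as new.

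Maurer (2004) proved Lemma 1 for $N\ge8$, using Stirling's formula with a remainder and a Riemann sum for a beta integral. Germain et al. (2015, Lemma 19) note that the remaining cases can be checked by computation. The reduction to the sum on the left of (1) is Maurer's, and our proof differs in how that sum is bounded. In coding theory the sum is the normalizer of Shtarkov (1987). The bound $2\sqrt N$ also follows from the analysis of the Krichevsky-Trofimov estimator by Willems et al. (1995). Our integral can be viewed as a finite-sample counterpart of the Fisher information formula of Rissanen (1996).

## 5. Discussion

Each term of (4) now has one source. The mutual information and $M\ln|\mathcal Y|$ pay for passing to the blind copy. The terms $m_i\ln n_i$ pay for guessing its cluster sizes. The remainder comes from the deviation of a single predictor.

The prior on partitions enters only through Lemma 3, so any better domination factor transfers directly to the bound. For example, Acharya et al. (2013) show that one distribution on partitions of $n$ points dominates all i.i.d. partition distributions within a factor $\exp(\tilde O(n^{1/3}))$, where $\tilde O$ hides logarithmic factors. With that distribution in place of $P_n$, the same proof replaces $m_i\ln n_i$ by $\tilde O(n_i^{1/3})$, whatever the number of clusters.

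## Appendix A. Proof of Theorem 4

We first recall the moment bound of ST, Theorem 3. Let $\hat\nu$ be the empirical distribution of $N$ independent draws from a distribution $\nu$ on $K$ points. A possible sample $z$ with empirical distribution $\tau$ satisfies $\nu^N(z)e^{ND(\tau\|\nu)}=\tau^N(z)$. For each $\tau$ these terms sum to at most 1, and there are at most $(N+1)^{K-1}$ choices of $\tau$. Hence

$$\mathbb E\,e^{ND(\hat\nu\|\nu)}\le(N+1)^{K-1}.\tag{10}$$

For a grid partition $\pi$ with $|\pi|$ cells, let $p_\pi$ and $\hat p_\pi$ be the distributions that $p$ and $\hat p$ induce on the cells. Put

$$F(\pi)=(N+1)^{1-|\pi|}\,e^{ND(\hat p_\pi\|p_\pi)}.$$

Use $\mathcal P$, $\mathcal Q$ and $\mathcal R$ from section 3.3, without labels. By (10), Markov's inequality and a union bound, the $d+1$ inequalities $\mathbb E_{\mathcal P}F\le(d+1)/\delta$ and $D(\hat p_i\|p_i)\le\varepsilon_i$ hold together with probability at least $1-\delta$.

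Naming the cells or adding empty ones does not change the divergence, and $|\pi|\le M$ under $\mathcal Q$. Moreover, $D(\mathcal Q\|\mathcal R)=\sum_in_i\bar I(X_i;C_i)$, and (7) holds for this $F$ by Lemma 3. Joint convexity and (2) give

$$ND(\hat p_{\mathcal Q}\|p_{\mathcal Q})\le(M-1)\ln(N+1)+\mathbb E_{\mathcal Q}\ln F\le N\varepsilon.$$

This proves (8).

To deduce (9), put

$$f(c)=-\ln r(c),\qquad f_i(x_i)=\sum_{c_i}q(c_i|x_i)\ln\frac{r_i(c_i)}{\tilde p_i(x_i)}.$$

Jensen's inequality with weights $\prod_iq(c_i|x_i)$ gives

$$-\mathbb E_p\ln\tilde p_{\mathcal Q}(X)\le\mathbb E_{p_{\mathcal Q}}f+\sum_i\mathbb E_{p_i}f_i.\tag{11}$$

The smoothing and the inequalities $\tilde p_i(x_i)q(c_i|x_i)\le r_i(c_i)\le1$ imply

$$0\le f\le\ln\frac{M(1+t)}t,\qquad-\ln m_i\le f_i\le\ln\frac{n_i(1+t_i)}{t_i}.$$

Pinsker's inequality states that total variation distance is at most $\sqrt{D/2}$ (Cover and Thomas, 1991). By (8), each expectation on the right of (11) therefore exceeds its empirical counterpart by at most $t$, respectively $t_i$, times the length of the corresponding interval.

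For the empirical counterparts, use $r\ge\hat p_{\mathcal Q}/(1+t)$, $\tilde p_i\ge\hat p_i/(1+t_i)$ and $D(\hat p_{\mathcal Q,i}\|r_i)\ge0$ to obtain

$$\mathbb E_{\hat p_{\mathcal Q}}f\le H(\hat p_{\mathcal Q})+\ln(1+t),\qquad\mathbb E_{\hat p_i}f_i\le H(\hat p_i)-H(\hat p_{\mathcal Q,i})+\ln(1+t_i).$$

Substitution into (11) gives (9). $\blacksquare$

## References

J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Tight bounds for universal compression of large alphabets. In *ISIT*, 2013.

A. Banerjee. On Bayesian bounds. In *ICML*, 2006.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16, 2015.

A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

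D. McAllester. PAC-Bayesian model averaging. In *COLT*, 1999.

A. Orlitsky, N. P. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50, 2004.

J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 42, 1996.

N. P. Santhanam, A. D. Sarwate, and J. O. Woo. Redundancy of exchangeable estimators. arXiv:1407.5383, 2014.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 3, 2002.

Y. Seldin. A PAC-Bayesian analysis of graph clustering and pairwise clustering. arXiv:1009.0499, 2010.

Y. Seldin and N. Tishby (ST). A PAC-Bayesian approach to unsupervised learning with application to co-clustering analysis. Manuscript.

Y. Seldin and N. Tishby. PAC-Bayesian analysis of co-clustering and beyond. *Journal of Machine Learning Research*, 11:3595–3646, 2010.

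Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, 41, 1995.
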